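\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\PRD}{\mathrm{PRD}}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\one}{\mathbf 1}
\newcommand{\cH}{\mathcal H}
\newcommand{\cS}{\mathcal S}
\newcommand{\cF}{\mathcal F}
\newcommand{\eps}{\varepsilon}

\title{Exact Minimax Rates for Precision and Recall\\ in Generative Model Evaluation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Simon, Webster and Rabin showed that each point of the Precision-Recall (PR) curve of two distributions is the weighted error of a likelihood ratio classifier, and that no other classifier gives a smaller value. We determine how accurately the curve can be recovered from $N$ samples of smooth densities. We first find the order of the over-estimation incurred by the best learned classifier, jointly in $N$ and in the slope $\lambda$ that parameterizes the curve. We then build a more accurate estimator and prove that it is minimax optimal at all slopes simultaneously, logarithmic factors included. This answers two questions of Sykes, Simon, Rabin and Fadili. Finally, for $s$-H\"older densities in dimension $d$, we show that the minimax rate for the whole PR set in Hausdorff distance is $N^{-s/(2s+2d)}(\log N)^{-(s+2d)/(2s+2d)}$, which is polynomially slower than the rate at any fixed slope.
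\end{abstract}

\section{Introduction}

A generative model $Q$ may miss its target $P$ by producing unrealistic samples or by ignoring part of the data. The PR curve of \cite{sajjadi} separates these two failures. Its point of slope $\lambda$ has precision $\alpha_\lambda=\int\lambda p\wedge q$ and recall $\beta_\lambda=\alpha_\lambda/\lambda$, where $p,q$ are the densities. The central result of \cite[Theorems 4 and 5]{simon} is that every classifier $U'$ satisfies
\begin{equation}\label{eq:swr}
\alpha'_\lambda(U'):=\lambda P(U'=0)+Q(U'=1)\ \ge\ \alpha_\lambda ,
\end{equation}
with equality for $\tilde U=\one_{\lambda p\ge q}$. In practice one only holds $N$ independent pairs $(X_i,Y_i)\sim P\times Q$. This paper asks how large the gap in \eqref{eq:swr} must then be, and what the best possible use of the samples achieves.

\paragraph{Previous Work}
The closest result is due to Sykes et al.\ \cite[Theorem 6]{sykes}. For subgaussian densities in a ball of $W^{1,1}(\R^d)$, they estimate $\alpha_\lambda$ at a given slope with error $O((\lambda+1)N^{-1/(d+2)})$. They leave open the true dependence on $\lambda$ and the proof of a minimax lower bound. Error bounds for the related divergence frontiers after quantization appear in \cite{liu21}. Some structural assumption is unavoidable; see \cite{shi} for the equivalent trade-off functions.

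The rate $N^{-s/(2s+d)}$ is classical for unweighted classification \cite{yang}, and densities are known to be easier to estimate where they are small \cite{pr}. Polynomial approximation gains logarithmic factors for non-smooth functionals \cite{lns,cailow,hjm}. On finite alphabets it gives the optimal rates for the $L^1$ distance \cite{jhw} and for the hockey-stick divergence \cite{liuoh}, which is $1-\alpha_\lambda$.

We borrow several ideas from this literature: localizing with a pilot and then estimating local moments \cite{lmm}, and obtaining moment-matching priors by duality \cite{lns,wuyang,hjww}. Our truncation of products across scales is in the spirit of \cite{kp}.

\paragraph{Contributions and outline}
Put $L=\log N$, $\gamma=s/(2s+d)$ and $\delta=L^{-1}(L/N)^{s/(2s+2d)}$. Section~\ref{sec:notions} defines a H\"older class $\cH$ of any smoothness $s>0$ and the class $\cS$ of \cite{sykes}, for which $s=1$. Densities may vanish in both. For $\lambda\ge1$ let
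\begin{equation}\label{eq:rate}
r_N(\lambda)=\begin{cases}
\min\{1,\ \lambda^{1-\gamma}(NL)^{-\gamma}\}&\text{for }\cS,\\[2pt]
\min\{1,\ (\lambda/L)^{1-\gamma}N^{-\gamma},\ \sqrt\lambda\,\delta\}&\text{for }\cH.
\end{cases}
\end{equation}
Slopes below $1$ reduce to this case, since $\beta_\lambda(P,Q)=\alpha_{1/\lambda}(Q,P)$.
\begin{itemize}
\item Section~\ref{sec:class} shows that the minimax gap in \eqref{eq:swr} has order $\min\{1,\lambda^{1-\gamma}N^{-\gamma}\}$.
\item Section~\ref{sec:algo} replaces classifiers by random signed measures on the possible values of the densities.
\item Section~\ref{sec:upper} uses them to reach the error $r_N(\lambda)$ at all slopes at once. On $\cS$ this improves the bound of \cite{sykes} by a factor $(\lambda\log N)^{1/(d+2)}$. On $\cH$ we also recover the PR set within Hausdorff distance $O(\delta)$.
\item Section~\ref{sec:lower} proves that both rates are optimal, even when $Q$ is known.
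\end{itemize}

\section{Notions from nonparametric statistics}\label{sec:notions}

\begin{definition}
The class $\cH$ consists of the densities on $[0,1]^d$ whose derivatives of order at most $\lceil s\rceil-1$ are bounded by $R$, those of top order being $(s-\lceil s\rceil+1)$-H\"older with constant $R$. The class $\cS$ consists of the densities $p\in W^{1,1}(\R^d)$ such that $\|\nabla p\|_1\le R$ and $\E e^{\langle y,X-\E X\rangle}\le e^{\kappa^2|y|^2/2}$ for $X\sim p$ and all $y$. We write $\cF$ for either class.
\end{definition}

Throughout, $R$ and $\kappa$ exceed a constant depending on $(s,d)$, and $N$ is large. The constants $c,C$, those hidden in $\lesssim$ and $\asymp$, and the threshold on $N$ depend only on $(s,d,R,\kappa)$. They never depend on $\lambda$.

As in \cite{simon}, $\PRD(P,Q)$ is the set of $(\alpha,\beta)\in[0,1]^2$ such that $P\ge\beta\mu$ and $Q\ge\alpha\mu$ for some probability $\mu$. It is a lower set containing the unit segments of both axes. By \cite[Theorem 3]{simon}, for $\alpha,\beta>0$,
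\begin{equation}\label{eq:G}
(\alpha,\beta)\in\PRD(P,Q)\iff\alpha\le\alpha_{\alpha/\beta}\iff G(\alpha,\beta):=\int\frac p\beta\wedge\frac q\alpha\ \ge1 .
\end{equation}
We denote by $d_H$ the Hausdorff distance for the sup norm. Directly from the definition of $\alpha_\lambda$,
\begin{equation}\label{eq:mono}
\alpha_\lambda\le\alpha_{y\lambda}\le y\,\alpha_\lambda\qquad(y\ge1).
\end{equation}
For $a,a',g,g'\ge0$ and $\zeta=\sqrt\lambda\,|\sqrt a-\sqrt{a'}|+|\sqrt g-\sqrt{g'}|$, comparing square roots gives
\begin{equation}\label{eq:sqrt}
|\lambda a\wedge g-\lambda a'\wedge g'|\le2\sqrt g\,\zeta+\zeta^2 .
\end{equation}
The right side also bounds $|\lambda a-g|$ whenever $\one_{\lambda a\ge g}\ne\one_{\lambda a'\ge g'}$, because then $|\sqrt{\lambda a}-\sqrt g|\le\zeta$.

Set $n=N/20$. By drawing Poisson sample sizes, half of the data provides four independent Poisson processes of intensity $np$ and four of intensity $nq$. This fails with probability at most $e^{-cN}$, in which case we return a trivial answer; we ignore that event. Superposing simulated uniform points adds any desired constant to an intensity on $[0,1]^d$.

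The next lemma is the standard likelihood argument, as in \cite{wongshen}.

\begin{lemma}\label{lem:mle}
Let $(W_i)$ be a Poisson process of bounded intensity $f$ on a cube. Let $\mathcal N$ be a finite set of functions bounded away from $0$ and $\infty$, and let $\tilde f$ maximize $\ell(v)=\sum_i\log v(W_i)-\int v$ over $\mathcal N$. With probability at least $1-2e^{-x}$,
\[
\int\big(\tilde f^{1/2}-f^{1/2}\big)^2\le\min_{v\in\mathcal N}\int\frac{(v-f)^2}{v}+2\log|\mathcal N|+3x .
\]
\end{lemma}
\begin{proof}
The formula $\E\prod_i g(W_i)=\exp\int(g-1)f$ gives
\[
\E e^{\ell(f)-\ell(v)}=e^{\int(v-f)^2/v},\qquad \E e^{(\ell(v)-\ell(f))/2}=e^{-\frac12\int(\sqrt v-\sqrt f)^2}.
\]
Apply Markov's inequality to the first identity at the minimizer $v^*$, and to the second at every $v$ with a union bound. Then use $\ell(\tilde f)\ge\ell(v^*)$.
\end{proof}

\begin{lemma}\label{lem:grid}
Let $p,q\in\cS$ and $h,\eps\in(0,1]$. Let $p_h,q_h$ be their averages on the cubes $A$ of the grid of side $h$. Then
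\[
\|p-p_h\|_1+\|q-q_h\|_1\lesssim h,\qquad \textstyle\sum_AQ(A)^{1/2}\lesssim h^{-d/2}.
\]
From half of the data one can select a union $\Omega$ of $k\lesssim h^{-d}/\eps$ cubes such that $Q(\Omega^c)\lesssim\eps$ with probability at least $1-Ce^{-cN}$.
\end{lemma}
\begin{proof}
The first bound is the Poincar\'e inequality on each cube. For the second, use $\E|Y-\E Y|^{d+1}\lesssim1$ and Cauchy--Schwarz with weights $(1+|x_A-\E Y|)^{d+1}$, where $x_A$ is the center of $A$. Let $\Omega$ gather the cubes meeting the ball of radius $2\eps^{-1/d}$ around the empirical mean of the $Y_i$. This mean is within $1$ of $\E Y$ with the stated probability, and Markov's inequality for $|Y-\E Y|^d$ concludes.
\end{proof}

Samples from $p_h$ and $q_h$ are obtained by redrawing each point uniformly in its cube.

Our lower bounds share one template. Fix nonnegative $q_0,\chi,\chi'\in C_c^\infty((0,1)^d)$ with disjoint supports and masses $\frac12,1,1$, such that $q_0=1$ on some cube. Let $Q_0$ have density $q_0+\chi'/2$. For small $h$, that cube contains $k\asymp h^{-d}$ disjoint cubes $x_j+h(0,1)^d$. Given $\varphi\in C_c^\infty((0,1)^d)$, we write $\varphi_j=\varphi((\cdot-x_j)/h)$. The H\"older norm of $\sum_j\theta_j\varphi_j$ is then $\lesssim h^{-s}\max_j|\theta_j|$. Densities on the unit cube satisfy the subgaussian condition by Hoeffding's lemma.

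\section{The price of binary classification}\label{sec:class}

We begin with the quantitative form of \eqref{eq:swr}.

\begin{theorem}\label{thm:class}
For all $\lambda\ge1$, with the infimum over all classifiers learned from the $N$ pairs,
\[
\inf_{U'}\sup_{p,q\in\cF}\E\big[\alpha'_\lambda(U')-\alpha_\lambda\big]\asymp\min\{1,\lambda^{1-\gamma}N^{-\gamma}\}.
\]
\end{theorem}
\begin{proof}
Let $h=(\lambda N)^{-1/(2s+d)}$, so that the claimed rate is $\eps=1\wedge\lambda h^s$. We use the identity
\[
\alpha'_\lambda(U')-\alpha_\lambda=\int|\lambda p-q|\,\one_{U'\ne\tilde U}.
\]

\emph{Upper bound.} If $\eps=1$, take $U'\equiv1$. Assume now $\eps<1$. The class $\cH$ contains an $h^s$-net for the sup norm of log-cardinality $\lesssim h^{-d}$ \cite[Theorem 2.7.1]{vdvw}. Apply Lemma~\ref{lem:mle} to the intensity $n(p+1/\lambda)$, with this net shifted and scaled likewise. Integrating the tail bound gives an estimate $\tilde u$ with
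\[
\lambda\,\E\int\big(\sqrt{\tilde u}-\sqrt{p+1/\lambda}\big)^2\lesssim\lambda^2h^{2s}+\lambda h^{-d}/N\lesssim\eps^2 .
\]
The same argument at $\lambda=1$ gives $\tilde v$ with $\E\int(\sqrt{\tilde v}-\sqrt{q+1})^2\lesssim\eps^2$. Take $U'=\one_{\lambda\tilde u\ge\tilde v}$. Since $\lambda(p+1/\lambda)-(q+1)=\lambda p-q$, the remark after \eqref{eq:sqrt} and Cauchy--Schwarz bound the expected gap by $C\eps$.

For $\cS$, use Lemma~\ref{lem:grid}. Replacing $(p,q)$ by $(p_h,q_h)$ and setting $U'=1$ outside $\Omega$ costs $O(\eps)$. On $\Omega$, compare the histograms of the other half of the data in the same way. An empirical frequency satisfies $\E(\hat P(A)^{1/2}-P(A)^{1/2})^2\lesssim1/N$. The remaining gap is therefore $\lesssim\sum_A(\lambda Q(A)/N)^{1/2}+k\lambda/N\lesssim\eps$.

\emph{Lower bound.} We use Assouad's method. Take $\varphi\neq0$ with $\int\varphi=0$ and $|\varphi|\le\frac12$. Let $Q=Q_0$ and
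\[
p_\theta=\lambda^{-1}\Big(q_0+\eps\sum_j\theta_j\varphi_j\Big)+\Big(1-\frac1{2\lambda}\Big)\chi,\qquad\theta\in\{\pm1\}^k .
\]
These densities lie in $\cF$ because $\eps\le\lambda h^s$. If two parameters differ only at $j$, the Kullback--Leibler divergence between the laws of the data is at most $N\chi^2\le2N\eps^2h^d/\lambda\le2$, where $\chi^2$ is the one-sample chi-square divergence. These laws thus share a mass of at least $e^{-2}/2$ \cite[Lemma 2.6]{tsybakov}. For any classifier, the contributions of the $j$th cube to the two gaps add up to $\eps h^d\|\varphi\|_1$. Averaging over $\theta$ and summing over $j$ gives an expected gap $\gtrsim k\eps h^d\gtrsim\eps$.
\end{proof}

By the Dvoretzky--Kiefer--Wolfowitz inequality, the output of the algorithm of \cite{simon} is within $O(\lambda N^{-1/2})$, in expectation, of $\alpha'_\lambda$ for the thresholded classifier it selects. At a fixed slope its worst-case error is therefore $\gtrsim N^{-\gamma}$, however the classifier is trained.

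\section{Algorithm}\label{sec:algo}

A histogram pays a squared Hellinger error of order $1/N$ per cube. We shall instead output, at each point $x$, a signed measure on the possible values of the density. Its expectation is almost a probability measure whose squared Hellinger error is only $1/(NL)$ per cube. The main difficulty is to achieve this near the zeros of the density for every $s$. We do so with projections adapted to a pilot estimate.

Let $V$ be the space of polynomials of degree at most $\lceil s\rceil-1$, let $D=\dim V$, and put $\eta=d/(5(2s+d))$. We write $\|\mu\|$ for the total variation norm of a signed measure.

\begin{definition}
Let $\Omega$ be a union of $k\le N^2$ disjoint cubes of side $h$, let $\tau\ge0$, and put $e_h=L/(nh^d)$. A function $u\ge\tau$ on $\Omega$ with $\int u\le2$ is \emph{$(h,\tau)$-regular} if, for all $l\geq0$ and on every dyadic subcube of side $2^{-l}h$, it is uniformly within $2^{-ls}(\sqrt{\tau e_h}+e_h)$ of an element of $V$.
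\end{definition}

By Taylor's formula, if $p\in\cH$, $0\le\tau\le\tau'\le1$ and $1/h$ is an integer with $h^{-d}\le N^2$, then $p+\tau'$ is $(h,\tau)$-regular as soon as
\begin{equation}\label{eq:h}
h\le c\max\big\{(\tau L/N)^{1/(2s+d)},\ (L/N)^{1/(s+d)}\big\}.
\end{equation}

\begin{proposition}\label{prop:main}
Let $u$ be $(h,\tau)$-regular, and observe two independent Poisson processes of intensity $nu$. From the first one can construct intervals $[a_-(x),a_+(x)]\subset[0,\infty)$. Using also the second, one can construct signed measures $\hat\mu_x$ of total mass $1$ on these intervals. With probability at least $1-1/N$ over the first process, the following hold conditionally on it, for almost every $x$, with $\omega=\sqrt{a_+}-\sqrt{a_-}$.
\begin{enumerate}
\item[(i)] $u(x)\in[a_-(x),a_+(x)]$, and $\int_A\omega^2\lesssim L/N$ on each of the $k$ cubes $A$.
\item[(ii)] There is a probability $\mu_x$ on the interval such that $\|\E\hat\mu_x-\mu_x\|\lesssim N^{-c}$ and
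\[
\int\big(\sqrt a-\sqrt{u(x)}\big)^2d\mu_x(a)\lesssim\omega(x)^2/L^2 .
\]
\item[(iii)] $\E\|\hat\mu_x\|^2\le N^\eta$, and the families $(\hat\mu_x)_{x\in A}$ are independent across cubes.
\end{enumerate}
\end{proposition}

The proof relies on the following lemma, established in Appendix~\ref{app:mom}.

\begin{lemma}\label{lem:mom}
Observe a Poisson process of integrable intensity $f$. Let $0<\rho<1<B$ be constants, $m\in\R$, and $(\psi_l)_{l\ge0}$ bounded functions with $\int\psi_l^2f\lesssim B^{2l}/L$. Put $w_l=\int\psi_lf-m\one_{l=0}$ and $w=\sum_lw_l$, and assume $\sum_l\rho^{-l/2}|w_l|\le1$. For positive integers $K\le L$ and $J$ there are statistics $T_0=1,T_1,\dots,T_K$, built from $m$, $(\psi_l)$ and the process, such that
\[
|\E T_j-w^j|\lesssim\rho^{J/2},\qquad\E T_j^2\le C^{J+K}.
\]
\end{lemma}

\begin{proof}[Proof of Proposition~\ref{prop:main}]
Each cube is treated using only its own points, which gives the independence. Rescale one cube to $I_0=[0,1)^d$, and call $f$ the rescaled intensity, whose values are those of $nh^du$. Put $t=nh^d\tau$ and $b=\sqrt{tL}+L$. Then $f\ge t$, and on each dyadic cube $I$ of side $2^{-l}$ we have $|f-v_I|\le b2^{-ls}$ for some $v_I\in V$.

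\emph{Step 1: the pilot.} Take a $1$-net, for the sup norm, of $\{v\in V:\|v\|_1\le N\}$ with at most $N^C$ elements. Keep those that are everywhere at least $t+1$. A net element $v^*$ within $1$ of $v_{I_0}+b+2$ satisfies $1\le v^*-f\le3b$, so it is kept. Moreover
\[
(v^*-f)^2/v^*\le\min\{3b,9b^2/t\}\lesssim L .
\]
Lemma~\ref{lem:mle} with $x=4L$ gives $\tilde f\in V$ such that $\tilde f\ge t+1$ and
\begin{equation}\label{eq:pilot}
\int\big(f^{1/2}-\tilde f^{1/2}\big)^2\lesssim L .
\end{equation}
This holds in all cubes with probability at least $1-1/N$, and we assume it from now on. The pilot takes finitely many values, so the choices below raise no measurability issue.

\emph{Step 2: adapted projections.} For a dyadic cube $I$ and $z\in L^1(I)$, define
\[
\|z\|_I=\inf_{z=z_1+z_2}\left\{\Big(\frac1{L|I|}\int_I\frac{z_1^2}{\tilde f}\Big)^{1/2}+\frac1{L|I|}\int_I|z_2|\right\}.
\]
This norm is equivalent to the $L^1$ norm and monotone in $|z|$. The constant function $b$ has $\|b\|_I\le2$. Writing $f-\tilde f=2\tilde f^{1/2}\zeta+\zeta^2$ with $\zeta=f^{1/2}-\tilde f^{1/2}$, we get $\|f-\tilde f\|_{I_0}\lesssim1$ from \eqref{eq:pilot}.

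By Auerbach's lemma, $(V,\|\cdot\|_I)$ has a basis $\phi_1,\dots,\phi_D$ of unit vectors whose coordinate functionals have norm $1$. Extend these to $L^1(I)$ by Hahn--Banach and write them as $z\mapsto|I|^{-1}\int_I\xi_iz$. Testing against each part of the norm gives
\begin{equation}\label{eq:xi}
|\xi_i|\le1/L,\qquad|I|^{-1}\int_I\xi_i^2\tilde f\le1/L .
\end{equation}
For $x$ in the cube $I$ of side $2^{-l}$, put
\[
H_l(x,y)=2^{ld}\one_I(y)\sum_i\phi_i(x)\xi_i(y),\quad\Pi_lz(x)=\int H_l(x,y)z(y)\,dy,\quad E_l(x)=\sum_i|\phi_i(x)| .
\]
Then $\Pi_l$ fixes $V$, and $|\Pi_lz|\le E_l\|z\|_I$ on $I$. Applying this to $f-v_I$ and to $f-\tilde f$ yields
\begin{equation}\label{eq:proj}
|\Pi_lf-f|\le2^{-ls}(b+2E_l),\qquad|\Pi_0f-\tilde f|\lesssim E_0 .
\end{equation}
Since $\|E_l\|_I\le D$ on every $I$ of level $l$, gluing the decompositions gives $\|E_l\|_{I_0}\le2D$. Let $\rho=2^{-s/2}$ and, for a large constant $C_0$,
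\[
Z=C_0\sum_{l\ge0}\rho^l(b+E_l).
\]
This function is determined by the pilot, and $\|Z\|_{I_0}\lesssim1$. If $Z=z_1+z_2$, then $Z^2/(\tilde f+Z)\le4z_1^2/\tilde f+2|z_2|$. Hence
\begin{equation}\label{eq:Z}
\int Z^2/(\tilde f+Z)\lesssim L .
\end{equation}

\emph{Step 3: local moments.} Fix $x$ with $Z(x)<\infty$. Put $H_{-1}=0$, $B=2^d/\rho$ and
\[
\psi_l=\frac{H_l(x,\cdot)-H_{l-1}(x,\cdot)}{Z(x)},\qquad m=\frac{\tilde f(x)}{Z(x)} .
\]
By \eqref{eq:xi}, $|\psi_l|\lesssim B^l/L$ and $\int\psi_l^2\tilde f\lesssim B^{2l}/L$. As $f\le2\tilde f+2\zeta^2$, \eqref{eq:pilot} gives $\int\psi_l^2f\lesssim B^{2l}/L$. By \eqref{eq:proj}, $|w_l|\le C\rho^l/C_0$ with $C$ independent of $C_0$. For $C_0$ large, Lemma~\ref{lem:mom} therefore applies to the second process, with
\[
w=\frac{f(x)-\tilde f(x)}{Z(x)}\in[-1,1].
\]
Set $a_-=(\tilde f-Z)_+$ and $a_+=\tilde f+Z$, so that $a_-\le f\le a_+$. We have $(\sqrt{a_+}-\sqrt{a_-})^2\le4Z^2/(\tilde f+Z)$. Thus \eqref{eq:Z} gives (i) once the rescaling is undone.

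\emph{Step 4: the measures.} Let $a(\theta)=a_+\cos^2(\theta/2)+a_-\sin^2(\theta/2)$, and write $f(x)=a(\theta_0)$ with $\theta_0\in[0,\pi]$. Since $a(\theta)\ge a_+\cos^2(\theta/2)$, the function $\sqrt{a(\theta)}$ is Lipschitz with constant
\[
\frac{a_+-a_-}{2\sqrt{a_+}}\le\sqrt{a_+}-\sqrt{a_-}.
\]
Let $\mathcal J$ be the Jackson kernel \cite[Chapter 7]{devore}: an even trigonometric polynomial of degree at most $K$ which is a probability density on $[-\pi,\pi]$ with second moment $\lesssim K^{-2}$. Let $\mu_x$ be the law of $a(\theta_0+\xi)$ for $\xi\sim\mathcal J$. It satisfies the integral bound of (ii) when $K\asymp L$.

The measure $\mu_x$ is the image under $a$ of the density $\mathcal J(\theta-\theta_0)+\mathcal J(\theta+\theta_0)$ on $[0,\pi]$. This density is a combination, with bounded coefficients, of the Chebyshev polynomials of degree at most $K$ in $\cos\theta_0$. Since $Z\le a_+-a_-\le2Z$, $\cos\theta_0$ is a known affine function of $w$ with coefficients bounded by $2$. The density can therefore be written $\sum_{j\le K}c_j(\theta)w^j$, with known $c_j$ and $\sum_j|c_j|\le C^K$. It has mass $1$ for all $w$ in an interval, so $\int_0^\pi c_j=\one_{j=0}$.

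Define $\hat\mu_x$ as the image under $a$ of $\sum_jc_j(\theta)T_j\,d\theta$. It has mass $1$, and
\[
\|\E\hat\mu_x-\mu_x\|\le C^K\rho^{J/2},\qquad\E\|\hat\mu_x\|^2\le C^{J+K}.
\]
Take for $J$ a large constant multiple of $K$, so that the first bound is at most $e^{-K}$. Then take $K=\lfloor cL\rfloor$ with $c$ so small that the second is at most $N^\eta$.
\end{proof}

\paragraph{The estimator}
Apply Proposition~\ref{prop:main} independently to two functions $u,v$ on the same cubes, obtaining $\hat\mu_x,\mu_x,\omega_u$ and $\hat\nu_x,\nu_x,\omega_v$. For a continuous function $\Phi$ of two variables, we estimate $\int_\Omega\Phi(u,v)$ by the first of
\[
\hat\Phi=\int_\Omega\iint\Phi\,d\hat\mu_x\,d\hat\nu_x\,dx,\qquad\bar\Phi=\int_\Omega\iint\Phi\,d\mu_x\,d\nu_x\,dx .
\]
Let $\Delta(x)$ be the oscillation of $\Phi$ on the product of the two intervals at $x$. Conditionally on successful pilots,
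\begin{equation}\label{eq:bv}
|\E\hat\Phi-\bar\Phi|\lesssim N^{-c}\int_\Omega\Delta,\qquad\operatorname{Var}\hat\Phi\le N^{2\eta}\sum_A\Big(\int_A\Delta\Big)^2 .
\end{equation}
Indeed, all the measures have mass $1$, so at each $x$ we may subtract from $\Phi$ one of its values on that product. The first bound then follows from (ii). The second follows from (iii) and Minkowski's inequality on each cube.

\paragraph{Boosting the confidence}
Suppose an estimator falls in a deterministic interval with probability at least $1-N^{-\eta}$. Run it on $M$ disjoint blocks of the data and take the median. For a large odd constant $M$, the failure probability becomes at most $2^M\lfloor N/M\rfloor^{-\eta M/2}\le N^{-3}$. Passing from $N$ to $\lfloor N/M\rfloor$ changes our rates by constant factors only.

\section{Estimating the Precision-Recall curve and set}\label{sec:upper}

\begin{theorem}\label{thm:curve}
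For $\cF=\cH$ or $\cS$, with $r_N$ given by \eqref{eq:rate}, there is an estimator $(\hat\alpha_\lambda)_{\lambda\ge1}$ such that
\[
\sup_{p,q\in\cF}\E\,\sup_{\lambda\ge1}\frac{|\hat\alpha_\lambda-\alpha_\lambda|}{r_N(\lambda)}\lesssim1 .
\]
\end{theorem}
\begin{proof}
First fix $\lambda$. For the bandwidth $h$ chosen below, put $\eps=(\lambda h^{-d}/(NL))^{1/2}$. In both cases $r_N(\lambda)\asymp1\wedge\eps$, so we may assume $\eps\le1$ and otherwise output $\frac12$.
\begin{itemize}
\item For $\cH$, take $\tau=1/\lambda$, the largest $h$ with $1/h$ an integer that satisfies \eqref{eq:h}, $u=p+1/\lambda$ and $v=q+1$. Then $\int\lambda u\wedge v=\alpha_\lambda+1$.
\item For $\cS$, take $\tau=0$, $h=(\lambda NL)^{-1/(d+2)}$, and $u=p_h$, $v=q_h$ on the set $\Omega$ of Lemma~\ref{lem:grid}. Here $\eps=\lambda h$, so $\int_\Omega\lambda u\wedge v=\alpha_\lambda+O(\eps)$.
\end{itemize}
In both cases $u$ and $v$ are $(h,\tau)$-regular, and
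\[
h^{-d}\ge N^{4\eta},\qquad k\lesssim h^{-d}/\eps,\qquad\textstyle\sum_Av(A)^{1/2}\lesssim h^{-d/2},\quad\text{where }v(A)=\int_Av .
\]
Take $\Phi(a,g)=\lambda a\wedge g$, and note that $\lambda/(NL)=\eps^2h^d$. By \eqref{eq:sqrt}, (i), (ii) and Cauchy--Schwarz,
\[
\Big|\bar\Phi-\int_\Omega\lambda u\wedge v\Big|\lesssim\sum_A\big(v(A)^{1/2}\eps h^{d/2}+\eps^2h^d\big)\lesssim\eps .
\]
Likewise, \eqref{eq:sqrt} and (i) give $\int_A\Delta\lesssim L^2(v(A)^{1/2}\eps h^{d/2}+\eps^2h^d)$. The bias in \eqref{eq:bv} is thus $\lesssim N^{-c}L^2\eps$, and the variance is $\lesssim N^{2\eta}L^4\eps^2h^d\le L^4N^{-2\eta}\eps^2$. By Chebyshev's inequality we can estimate $\alpha_\lambda$ within $C\eps$ with probability at least $1-N^{-\eta}$. Boost this to $1-N^{-3}$ and clip the estimate to $[0,1]$.

Do this at the $O(NL)$ slopes $(1+1/N)^i\le N$, and at any other slope reuse the estimate of the preceding one. By \eqref{eq:mono} this adds at most $1/N\le r_N(\lambda)$ when $\lambda\le N$, while $r_N(\lambda)=1$ when $\lambda\ge N$. As $r_N$ is nondecreasing, the supremum in the statement is $O(1)$ outside an event of probability $O(L/N^2)$. It never exceeds $N$.
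\end{proof}

The error $r_N(\lambda)$ is measured along a ray, and it does not vanish at very large slopes. To recover the PR set we must trade errors in precision against errors in recall. The Hellinger bound in Proposition~\ref{prop:main} allows exactly this.

\begin{theorem}\label{thm:set}
There is an estimator $\widehat{\PRD}$ such that $\displaystyle\sup_{p,q\in\cH}\E\,d_H\big(\widehat{\PRD},\PRD(P,Q)\big)\lesssim\delta$.
\end{theorem}
\begin{proof}
Apply Proposition~\ref{prop:main} to $p$ and $q$ with $\tau=0$ and $h\asymp(L/N)^{1/(s+d)}$. Then $k\asymp NL\delta^2$.

\emph{Step 1: freezing large values.} Let $\tau=L^{2+2(2s+d)/d}\delta^2$. With fresh data, apply part (i) to $p+\tau$ with bandwidth $h'\asymp(\tau L/N)^{1/(2s+d)}$. It gives a lower endpoint $a'_-$ and a width $\omega'$ with
\[
\int\omega'^2\lesssim h'^{-d}L/N\asymp\delta^2 .
\]
Let $S=\{a'_-<2\tau\}$. On $S$ we have $\sqrt p\le\sqrt{2\tau}+\omega'$, so $P(S)\lesssim\tau$. Outside $S$, the value $\tilde p=a'_--\tau$ lies in $[\tau,p]$, so $\sqrt p-\sqrt{\tilde p}\le\sqrt2\,\omega'$. For $x\notin S$, replace the interval by the point $\tilde p(x)$, and replace $\hat\mu_x,\mu_x$ by the Dirac mass there. Do the same for $q$, with a set $S'$. The bounds \eqref{eq:bv} remain valid, and
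\begin{equation}\label{eq:hell}
\iint\big(\sqrt a-\sqrt{p(x)}\big)^2d\mu_x(a)\,dx+\iint\big(\sqrt g-\sqrt{q(x)}\big)^2d\nu_x(g)\,dx\lesssim\delta^2 .
\end{equation}

\emph{Step 2: estimating $G$.} Fix $z=(\alpha,\beta)\in[2\delta,1]^2$ and take $\Phi(a,g)=(a/\beta)\wedge(g/\alpha)$. Its oscillation is at most $1/\delta$ times the sum of the lengths of the two intervals. The first length is $\lesssim(\omega_p\sqrt p+\omega_p^2)\one_S$, and similarly for the second. Hence
\[
\int_A\Delta\lesssim\delta^{-1}\Big(\big(P(A\cap S)+Q(A\cap S')\big)^{1/2}(L/N)^{1/2}+L/N\Big).
\]
It follows that $\int\Delta\le L^C\delta$ and $\sum_A(\int_A\Delta)^2\le L^C/N$. Since $N\delta^2\ge N^{4\eta}$, \eqref{eq:bv} gives $|\hat\Phi-\bar\Phi|\le\delta$, with successful pilots, with probability at least $1-N^{-\eta}$.

For $a,a'\ge0$ and $y>0$, Cauchy--Schwarz gives
\[
\frac{a'}{y+\delta}\le\frac ay+\frac{(\sqrt a-\sqrt{a'})^2}\delta .
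\]
Use this in both arguments of the minimum and in both directions, and integrate with \eqref{eq:hell}. Writing $z^\pm=z\pm(\delta,\delta)$, we obtain
\begin{equation}\label{eq:sand}
G(z^+)-C_1\delta\le\hat\Phi\le G(z^-)+C_1\delta .
\end{equation}
After boosting, with $\delta$ taken at the block size, \eqref{eq:sand} holds at all points of the grid $(\delta\mathbb Z)^2\cap[2\delta,1]^2$ with probability at least $1-N^{-2}$.

\emph{Step 3: the set.} Accept a grid point if its estimate is at least $1$. Let $\widehat{\PRD}$ be the lower set generated by the accepted points, $(1,0)$ and $(0,1)$. Recall \eqref{eq:G}, and note that $G$ is homogeneous of degree $-1$.

If $z$ is accepted, then $(1-C_1\delta)z^-\in\PRD(P,Q)$. So every point of $\widehat{\PRD}$ is within $O(\delta)$ of $\PRD(P,Q)$. Conversely, let $y\in\PRD(P,Q)$. Either $y$ is within $O(\delta)$ of an axis, or some grid point $z$ within $O(\delta)$ of $y$ satisfies $(1+C_1\delta)z^+\le y$. In the latter case $G(z^+)\ge1+C_1\delta$, so $z$ is accepted. On the failure event, $d_H\le1$.
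\end{proof}

\section{Optimality}\label{sec:lower}

We need two priors with many equal moments. Their construction is given in Appendix~\ref{app:prior}. We write $\theta^-=\max\{-\theta,0\}$.

\begin{lemma}\label{lem:prior}
Let $K\ge1$ be an integer, $0<\eps\le\frac12$, $y_-=1\wedge16K\eps$ and $y_+=(16K\eps)^2/y_-$. There are probabilities $\pi_0,\pi_1$ on $[-y_-,y_+]$ with equal moments up to order $K$, such that $\int|\theta|\,d\pi_i\le\eps$ and $\int\theta^-d(\pi_1-\pi_0)\ge\eps/12$.
\end{lemma}

\begin{theorem}\label{thm:lower}
For $\cF=\cH$ or $\cS$ and all $\lambda\ge1$,
\[
\inf_{\hat\alpha}\sup_{p,q\in\cF}\E|\hat\alpha-\alpha_\lambda|\asymp r_N(\lambda).
\]
Moreover,
\[
\inf_{\widehat{\PRD}}\sup_{p,q\in\cH}\E\,d_H\big(\widehat{\PRD},\PRD(P,Q)\big)\asymp\delta=N^{-\frac s{2s+2d}}(\log N)^{-\frac{s+2d}{2s+2d}} .
\]
The lower bounds hold even if $Q$ is known.
\end{theorem}
\begin{proof}
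The upper bounds are Theorems~\ref{thm:curve} and~\ref{thm:set}. For the lower bounds, set
\[
h=\begin{cases}\max\{(L/(\lambda N))^{1/(2s+d)},\,(L/N)^{1/(s+d)}\}&\text{for }\cH,\\
\max\{(\lambda NL)^{-1/(d+2)},\,(NL)^{-1/(d+1)}\}&\text{for }\cS.\end{cases}
\]
Let $t=2Nh^d/\lambda$, $K=\lceil4L\rceil$ and $\eps=\frac12\wedge(2^{13}tK)^{-1/2}$. Then $\eps\asymp r_N(\lambda)$, and the template of Section~\ref{sec:notions} has $N^c\le k\le N$ cubes.

\emph{Step 1: two families.} Take $\varphi\ne0$ with $0\le\varphi\le1$. Draw $\theta_1,\dots,\theta_k$ independently from $\pi_i$, and put
\[
u_\theta=\lambda^{-1}\Big(q_0+\sum_j\theta_j\varphi_j\Big)+\varpi\chi,\qquad m_\theta=\int u_\theta,\qquad p_\theta=u_\theta/m_\theta .
\]
The constant $\varpi$ is chosen so that $\E m_\theta=1$. It is the same for both priors, and it lies in $[1-1/\lambda,1]$ because $|\E\theta_j|\le\frac12$. As $\theta_j\ge-1$, we have $u_\theta\ge0$. Furthermore,
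\[
\int\lambda u_\theta\wedge(q_0+\chi'/2)=\frac12-h^d\|\varphi\|_1\sum_j\theta_j^- .
\]
Since $|\theta_j|\le y_+\lesssim K^2\eps$, the averages of $\theta_j$, $\theta_j^-$ and $|\theta_j|$ have standard deviation $\lesssim K^2\eps/\sqrt k=o(\eps)$. So there are sets $\Theta_i$ of prior probability $1-o(1)$ on which these averages are within $o(\eps)$ of their means. On these sets $m_\theta=1+o(\eps)$, and therefore
\begin{equation}\label{eq:sep}
\alpha_\lambda(P_\theta,Q_0)-\alpha_\lambda(P_{\theta'},Q_0)\gtrsim\eps\qquad(\theta\in\Theta_0,\ \theta'\in\Theta_1).
\end{equation}

These densities belong to $\cF$. For $\cH$, the choice of $h$ gives both $L/t\le\lambda h^s$ and $L/t\le(\lambda h^s)^2$. Hence $y_+\lesssim\sqrt{L/t}+L/t\lesssim\lambda h^s$, which bounds the H\"older norm. For $\cS$ we have $\eps\lesssim\lambda h$, so
\[
\|\nabla p_\theta\|_1\lesssim1+\lambda^{-1}h^{d-1}\sum_j|\theta_j|\lesssim1+\eps/(\lambda h)\lesssim1 .
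\]
The constants in these two bounds depend only on $(s,d)$.

\emph{Step 2: the families are indistinguishable.} Consider a Poisson process of intensity $2Nu_\theta$. On the $j$th cube, after rescaling, its intensity is $t(1+\theta_j\varphi)$. Its likelihood ratio with respect to the constant intensity $t$ is $\Lambda(\theta_j)$, where
\[
\Lambda(z)=e^{-tz\int\varphi}\prod_i\big(1+z\varphi(W_i)\big).
\]
This is an entire function of $z$. Under the constant intensity,
\[
\E|\Lambda(z)|=\exp\Big(t\int\big(|1+z\varphi|-1-\operatorname{Re}z\,\varphi\big)\Big)\le\exp\big(t\min\{2|z|,|z|^2/2\}\big).
\]
We have $\min\{y_+,y_+^2\}=(16K\eps)^2$. On the circle $|z|=2y_+$ the exponent is thus at most $2^{10}tK^2\eps^2\le K/8$. By Cauchy's formula, the $l$th Taylor coefficient of $\Lambda$ has expected modulus at most $(2y_+)^{-l}e^{K/8}$. The terms with $l\le K$ cancel between the priors, so
\[
\E\Big|\int\Lambda\,d(\pi_1-\pi_0)\Big|\le2e^{K/8}\sum_{l>K}2^{-l}\le2N^{-2}.
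\]
The cubes are independent, and the intensity outside them does not depend on $\theta$. The two mixtures of processes are therefore at total variation distance $O(k/N^2)=o(1)$.

With probability $1-o(1)$ the process has at least $N$ points, and $N$ of them chosen at random form a sample from $p_\theta$. The two mixtures of $N$-samples are thus also at distance $o(1)$. By \eqref{eq:sep} and Markov's inequality, an estimator whose risk is a small multiple of $\eps$ would distinguish them with both error probabilities below $\frac13$. This proves the first lower bound.

\emph{Step 3: the PR set.} Use the families for $\cH$ at the slope $\delta^{-2}$. There $\eps\asymp1$, so the difference in \eqref{eq:sep} is at least a constant $c_0\in(0,1)$. Keep $P_\theta$, but compare it with $Q=\delta Q_0+(1-\delta)\chi\,dx$. The supports of $q_0,\chi,\chi'$ are disjoint and $\varpi/m_\theta\to1$, so for all $y\ge1$,
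\begin{equation}\label{eq:lift}
\alpha_{y/\delta}(P_\theta,Q)=1-\delta+\delta\,\alpha_{y/\delta^2}(P_\theta,Q_0).
\end{equation}
Let $\theta\in\Theta_0$, $\theta'\in\Theta_1$ and $\alpha=\alpha_{1/\delta}(P_\theta,Q)\ge\frac12$. Then $(\alpha,\delta\alpha)\in\PRD(P_\theta,Q)$. Put $c_1=c_0/10$, and suppose that some $(\alpha',\beta')\in\PRD(P_{\theta'},Q)$ is within $c_1\delta$ of this point. Its slope satisfies
\[
\frac{\alpha'}{\beta'}\le\frac{\alpha+c_1}{\delta(\alpha-c_1)}\le\frac{1+8c_1}\delta .
\]
By \eqref{eq:G}, \eqref{eq:lift} and \eqref{eq:mono},
\[
\alpha'\le\alpha_{1/\delta}(P_{\theta'},Q)+8c_1\delta\le\alpha-2c_1\delta ,
\]
which is a contradiction. The PR sets of the two families are therefore at Hausdorff distance at least $c_1\delta$. Since $Q$ does not depend on $\theta$, Step 2 concludes as before.
\end{proof}

\section{Discussion and future work}

We have determined the cost of learning the classifier in \eqref{eq:swr}, the optimal accuracy at every slope of the PR curve, and the optimal accuracy for the PR set.

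\paragraph{Discussion}
The rates say how far toward its ends a PR curve can be trusted. Learned classifiers are uniformly consistent exactly when $\lambda=o(N^{s/(s+d)})$. The best estimators extend this range to $\lambda=o((N\log N)^{1/(d+1)})$ on $\cS$ and to $\lambda=o(\delta^{-2})$ on $\cH$, and no further. On $\cH$ the rate changes form at $\lambda=(N/L)^{s/(s+d)}$, where the relevant cubes contain about $\log N$ real samples. For the PR set, our hardest examples put a generated mass of order $\delta$ on a region of real mass of order $\delta^2$.

Our estimators establish what is statistically possible. They use the parameters of the class, their constants are not optimized, and we make no claim about their practical performance.

\paragraph{Perspectives}
We have not treated the classes $W^{s,1}$ with $s>1$, nor the Hausdorff rate on $\cS$. It would also be useful to replace $d$ by an intrinsic dimension, since PR curves are usually computed on high-dimensional features.

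\appendix

\section{Proof of Lemma~\ref{lem:mom}}\label{app:mom}

For $z\in\mathbb C$, let $\Psi_z=\sum_{l\le J}z^l\psi_l$, $w(z)=\sum_{l\le J}z^lw_l$ and $\sigma_z^2=\int|\Psi_z|^2f$. Define random polynomials $M_j(z)$, with real coefficients, by
\[
F(y)=e^{-my}\prod_i\big(1+y\Psi_z(W_i)\big)=\sum_{j\ge0}M_j(z)\frac{y^j}{j!} .
\]
The Poisson product formula gives
\[
\E F(y)=e^{yw(z)},\qquad\E F(y)\overline{F(y')}=\exp\big(yw(z)+\overline{y'w(z)}+y\overline{y'}\sigma_z^2\big).
\]
Comparing coefficients, we find $\E M_j(z)=w(z)^j$ and
\[
\E|M_j(z)|^2=\sum_{i=0}^j\binom ji^2i!\,\sigma_z^{2i}|w(z)|^{2(j-i)}\le\big(|w(z)|^2+j\sigma_z^2\big)^j .
\]
Let $T_j$ be the sum of the coefficients of $z^0,\dots,z^J$ in $M_j(z)$. In particular $T_0=1$.

The function $(\sum_{l\ge0}z^lw_l)^j$ is bounded by $1$ on $|z|\le\rho^{-1/2}$, so its $i$th Taylor coefficient has modulus at most $\rho^{i/2}$. The sum of all its coefficients is $w^j$, and the sum of those with $i\le J$ is $\E T_j$. This proves the bias bound.

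On $|z|=1/(2B)$ we have $|w(z)|\le1$ and $\sigma_z^2\lesssim1/L$. Hence $\E|M_j(z)|^2\le C^K$ for $j\le K\le L$. By Cauchy's formula and Minkowski's inequality, the $i$th coefficient of $M_j$ has $L^2$ norm at most $(2B)^iC^{K/2}$. Summing over $i\le J$ gives the second bound. \qed

\section{Proof of Lemma~\ref{lem:prior}}\label{app:prior}

Let $I=[-y_-,y_+]$, and note that $y_+\ge y_-\ge2\eps$. Equip $C(I)$ with the norm $\sup_I|g(\theta)|/(\eps+|\theta|)$. We claim that $|\theta|$ is at distance at least $\frac16$ from the polynomials of degree at most $K$.

Suppose that such a polynomial $g$ is within $\frac16$. The polynomial $S(\theta)=(g(\theta)-g(0))/\theta$ then satisfies $|S(\theta)-\operatorname{sign}\theta|\le\frac12$ for $\theta\in I$ with $|\theta|\ge\eps$. Let $M=\sup_I|S|$. For $|\theta|\le\eps$, Bernstein's inequality \cite[Chapter 4]{devore} gives
\[
|S'(\theta)|\le\frac{KM}{\sqrt{(\theta+y_-)(y_+-\theta)}}\le\frac{2KM}{\sqrt{y_-y_+}}=\frac M{8\eps}.
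\]
Thus $M\le\frac32+\frac M8$, so $M<2$. Then $1\le S(\eps)-S(-\eps)\le M/4<\frac12$, which is absurd.

By the Hahn--Banach and Riesz theorems, there is a signed measure $\sigma$ on $I$ that annihilates the polynomials of degree at most $K$ and satisfies
\[
\int(\eps+|\theta|)\,d|\sigma|=\eps,\qquad\int|\theta|\,d\sigma\ge\eps/6 .
\]
Its positive and negative parts have the same mass, which is at most $\frac12$. Add the same atom at $0$ to both to obtain probabilities $\pi_1$ and $\pi_0$. They have equal moments up to order $K$, and $\int|\theta|\,d\pi_i\le\eps$. The last claim follows from $\theta^-=(|\theta|-\theta)/2$. \qed

\end{document}
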